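# Non-Adaptive Group Testing with the Fewest Tests and the Fewest Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of *forming* the pools in noiseless non-adaptive group testing. A transfer moves material from one vessel to another, and a pool may be poured into further pools. With $n$ items and $k=\lceil n^\theta\rceil$ defectives, the standard designs with $O(k\log n)$ tests use $\Theta(n\log n)$ transfers. We show that $(d_\theta+o(1))n$ transfers suffice, where $d_\theta=\max\{2,\lfloor 1/(1-\theta)\rfloor\}$, and that no scheme with $o(n)$ tests can use asymptotically fewer. The same design attains the information-theoretic threshold on the number of tests, including its leading constant, and is decoded in near-linear time in $n$. Thus, for $\theta<2/3$, optimal group testing needs only two transfers per sample. A variant based on binary splitting attains the optimal number of transfers with $O(k\log n)$ tests and $O(k\log n)$ decoding time.

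## 1 Introduction

Group testing identifies a few defective items in a large population by testing pools, each test revealing whether its pool contains a defective [1]. A non-adaptive scheme has three steps: forming the pools, testing them, and decoding the outcomes.

The last two steps are well understood. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [2] found the exact threshold for the number of tests. Price and Scarlett [3], and independently Cheraghchi and Nakos [4], attained $O(k\log n)$ decoding time with $O(k\log n)$ tests. Both costs are far below $n$. The first step, in contrast, places each of $n$ samples in about $\log n$ tests, and so accounts for almost all of the operations performed.

The binary splitting design of [3] suggests that this may be unnecessary. Except at its final level, it tests unions of dyadic intervals. Each interval can be mixed from its two halves, so all of those levels together take only $3n$ transfers. The final level, which turns a short list into the exact answer, still takes $\Theta(n\log k)$. This leads to our question:

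> *How many transfers does exact recovery require, and must we pay for fewer transfers with more tests?*

We determine the asymptotic number of transfers and show that no extra tests are needed to attain it.

### 1.1 Problem Setup

There are $n$ items, of which a subset $S$ of known size $k$ is defective. A **pooling circuit** is a directed acyclic graph with one source for each item, in which $t$ of the other vertices are designated as tests. A vertex *contains* an item if it is reachable from that item. A test is positive if and only if it contains a defective.

Each edge is a **transfer**, and $W$ denotes the number of edges. Equivalently, $W$ counts the wires of an OR circuit computing the outcomes. As usual in the noiseless model, we disregard dilution. For a set $A$ of items, $T(A)$ denotes the set of tests containing a member of $A$, and $T(x)=T(\{x\})$.

Unless stated otherwise, we use the for-each guarantee: the circuit is random and known to the decoder, and the estimate $\widehat S$ must satisfy $\mathbb P[\widehat S\ne S]\to0$ for every fixed $S$. We write "w.h.p." for probability $1-o(1)$, and measure time on a word RAM. Define
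$$
\Delta^*=\max\Big\{\ln\frac nk,\ \log_2k\Big\},\qquad t^*=\frac{k\Delta^*}{\ln2},\qquad d_\theta=\max\Big\{2,\Big\lfloor\frac1{1-\theta}\Big\rfloor\Big\}.
$$
For $k=\lceil n^\theta\rceil$ with $\theta\in(0,1)$, every scheme with at most $(1-\epsilon)t^*$ tests fails w.h.p., while $(1+\epsilon)t^*$ tests suffice [2, Theorems 1.1 and 1.2].

### 1.2 Related Work

| Reference | Tests | Transfers | Decoding time |
|---|---|---|---|
| Spatial coupling [2] | $(1+\epsilon)t^*$ | $\Theta(n\log n)$ | $\mathrm{poly}(n)$ |
| Binary splitting [3, 4, 5] | $O(k\log n)$ | $\Theta(n\log n)$ | $O(k\log n)$ |
| $O(1)$ tests per item [6, 7] | $k^{1+\Omega(1)}$ | $O(n)$ | $\mathrm{poly}(n)$ |
| **Theorem 1** | $(1+\epsilon)t^*$ | $(d_\theta+o(1))n$ | $n\,\mathrm{polylog}\,n$ |
| **Theorem 3** | $O(k\log n)$ | $(d_\theta+o(1))n$ | $O(k\log n)$ |

*Table 1: Exact recovery under the for-each guarantee, with $k=\lceil n^\theta\rceil$.*

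- **Sparse designs.** The closest work limits the number of tests per item or items per test [6, 7]. In our terms, it concerns circuits with no intermediate vertices. There, a constant number of transfers per item forces a polynomial increase in the number of tests. The constants $2$ and $1+\lfloor\theta/(1-\theta)\rfloor$ already appear in the threshold of Gebhard et al. [7] for tests of constant size, a setting that requires $\Theta(n)$ tests.
- **Linear-size encoders.** Spielman's codes [8] and the hash functions of Ishai et al. [9] are computed by linear-size circuits. We borrow their general idea of shrinking the input with a sparse layer before applying a more expensive map. Their circuits use parity gates, whereas mixing provides only OR. See [10] for background on OR circuits.
- **Laboratory designs.** Pipetting effort is an established concern in screening [11], and Xin et al. [12] built their tested pools by superposing smaller ones. We are not aware of an earlier asymptotic study of transfers with intermediate pools.

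The random matrices of [2, 3] cannot simply be implemented more cleverly. For $k=\lceil n^\theta\rceil$, each such matrix has probability $2^{-\Omega(n\log^2n)}$, while a circuit with $W\le n^2$ edges is described by $O((W+t)\log n)$ bits. Hence a typical one needs $\Omega(n\log n)$ transfers.

### 1.3 Summary of Results

Our design pours each item into $d=d_\theta$ small intermediate pools. There are only $O(n/\log^2n)$ such pools, so distributing them among the tests is cheap. Treating them as new items would cost about $d\,t^*$ tests, because about $dk$ of them are positive. To avoid this loss, we give each pool only a $1/d$ share of an item's tests and decode related pools jointly.

**Main Result 1** *(Informal version of Theorem 1).* For $k=\lceil n^\theta\rceil$, a single efficiently decodable design uses $(1+\epsilon)t^*$ tests and $(d_\theta+o(1))n$ transfers.

**Main Result 2** *(Informal version of Theorem 2 and Corollary 1).* This is optimal among circuits of any depth. For every test budget $(1+\epsilon)t^*\le t\le n$, the minimum number of transfers is $d_\theta n-(d_\theta-1)t+o(n)$.

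**Main Result 3** *(Informal version of Theorem 3).* For all $k$, there is a scheme with $O(k\log n)$ tests, $O(k\log n)$ decoding time, and $O\big(\frac{n\log n}{\log(n/k)}\big)$ transfers. This order is optimal for schemes with $o(n)$ tests. For $k=\lceil n^\theta\rceil$, the constant $d_\theta$ is also attained.

Section 4.2 gives a counterpart for disjunct matrices.

## 2 A Design with Optimal Tests and Transfers

Fix $\theta\in(0,1)$ and $\epsilon>0$, and let $k=\lceil n^\theta\rceil$ and $d=d_\theta$. We use only the facts that $d\ge2$ and $d(1-\theta)>\theta$. The latter says that
$$
k(k/n)^d=n^{-\Omega(1)}. \tag{1}
$$

### 2.1 Description of the Algorithm

The intermediate pools come from the following hypergraph. For a set $A$ of edges, $V(A)$ denotes their union.

**Lemma 1** *(Separating Hypergraph).* For integers $d\ge2$ and $\lambda\ge1$, let $P=48d^4\lambda^3$ and $g=\lambda P$. There is a hypergraph with $d$ classes of $P$ vertices and with $g$ edges, each having one vertex in every class, such that:

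1. Distinct edges share at most one vertex.
2. If $A\neq A'$ are sets of edges with $|A'|\le|A|\le d$, then $|V(A)\triangle V(A')|\ge d-|A|+1$.

The proof is in the Appendix. We take $\lambda=\lceil\ln^2n\rceil$, so that $P$ and $g$ are polylogarithmic.

**Parameters.** For an integer $s$ and $1\le j\le s$, put
$$
u_j=2^{-(s-j)/s},\qquad p_j=1-2^{-j/s},\qquad I_s=\frac1s\sum_{j=1}^su_j\ln\frac1{p_j}.
$$
Then $I_s$ is a Riemann sum for
$$
\int_0^12^{y-1}\ln\frac1{1-2^{-y}}\,dy=\frac1{\ln2}\int_{1/2}^1\ln\frac u{u-1/2}\,du=1 .
$$
The integrand is nonnegative and continuous on $(0,1]$, so $\liminf_sI_s\ge1$. We may therefore fix constants $s$ and $\eta\in(0,1/4)$ with
$$
(1+\epsilon)(1-3\eta)I_s>1. \tag{2}
$$
Let $a$ be the smallest multiple of $d$ that is at least $(1+\epsilon)\Delta^*/s$, and set
$$
\Delta=sa,\qquad L=\lceil s/\epsilon\rceil,\qquad m=\Big\lceil\frac{sk}{L\ln2}\Big\rceil,\qquad\tau=\lceil\ln\ln n\rceil .
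$$
We assume that $gL$ divides $n$. This can be arranged by adding polylogarithmically many dummy items, which affects none of the estimates below.

**The circuit.**

- *Items to pools.* A uniformly random permutation splits the items into **blocks** of size $g$ and identifies the items of each block with the edges of the hypergraph. Each block has its own pool for every vertex. Each item is poured into the $d$ pools of its edge.
- *Layout.* The blocks are divided equally into $L$ **compartments**. The tests are divided into $L+s-1$ **segments**, each consisting of $a$ **rows** of $m$ tests. In each segment, $a/d$ rows are assigned to each vertex class. Compartment $i$ *feeds* segments $i,\dots,i+s-1$.
- *Pools to tests.* For each pool, and each row of its class in a segment fed by its compartment, we pour the pool into a uniformly random test of that row. These independent choices are called **placements**.

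Each pool has $\Delta/d$ placements. Each item lies in $\Delta$ tests, one in every row fed by its compartment.

**The decoder.** For an item $x$ in compartment $i$ and a set $Z$ of items, let $N_j(x,Z)$ count the tests of $T(x)$ in segment $i+j-1$ that contain no member of $Z$ from compartments $1,\dots,i-1$. Starting from $\widehat S=\emptyset$, perform two phases.

- *Sweep.* For $i=1,\dots,L$, add to $\widehat S$ every item $x$ of compartment $i$ whose tests are all positive and which satisfies $N_j(x,\widehat S)\ge(1-2\eta)au_j$ for all $j\le s$.
- *Clean-up.* Repeat the following $\lceil\log_2n\rceil$ times, for all blocks $B$ simultaneously. Call $A\subseteq B$ *admissible* if $|A|\le d$ and all tests in $T(A)$ are positive. Replace $\widehat S\cap B$ by an admissible set maximizing
$$
|T(A)\setminus T(\widehat S\setminus B)|-\tau|A|. \tag{3}
$$

**Relation to existing methods.** Spatial coupling followed by an expansion-based clean-up is due to [2]. Separate thresholds for each segment, in place of a weighted sum, are used in [13]. In those designs, items choose their tests independently. Here two items can share a $1/d$ fraction of their tests, which is why our clean-up acts on whole blocks. The main new step is Lemma 7, which shows that this dependence does not move the threshold, even at the smallest possible $d$.

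### 2.2 Algorithmic Guarantees

**Theorem 1** *(Simultaneous Optimality).* For every fixed $S$ of size $k=\lceil n^\theta\rceil$, the above scheme:

- returns $\widehat S=S$ w.h.p.;
- uses at most $((1+\epsilon)^2+o(1))t^*$ tests;
- uses $d_\theta n+O(n/\log n)$ transfers;
- decodes in time $n\,\mathrm{polylog}\,n$.

### 2.3 Analysis

#### 2.3.1 Basic properties of the design

**Lemma 2** *(Arrangement of the Defectives).* W.h.p., the permutation satisfies the following:

1. No block has more than $d$ defectives.
2. For $1\le r\le d$, at most $n^{o(1)}k(k/n)^{r-1}$ blocks have $r$ defectives.
3. Each compartment has $(1+o(1))k/L$ defectives.

*Proof.* The expected number of blocks with at least $r$ defectives is at most $(n/g)(gk/n)^r=k(gk/n)^{r-1}$. Markov's inequality gives the second claim. It also gives the first, on taking $r=d+1$ and using (1). The third is Chebyshev's inequality for the hypergeometric distribution. ∎

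We now fix such a permutation, so that only the placements are random. A pool is called defective if it contains a defective item.

**Lemma 3** *(Occupancy of the Rows).* The following event $\mathcal E$ holds w.h.p. For every row and every set of $h$ compartments feeding it, the fraction of its tests containing no defective from those compartments is $2^{-h/s}+o(1)$, uniformly. In particular, at most a $\frac12+o(1)$ fraction of each row is positive.

*Proof.* Only $o(k)$ defectives share a block with another defective. Hence the $h$ compartments place $(1+o(1))hk/L$ defective pools in the row. The expected fraction is
$$(1-1/m)^{(1+o(1))hk/L}=2^{-h/s}+o(1).$$
By the bounded differences inequality, the number of such tests deviates from its mean by $m^{2/3}$ with probability $e^{-\Omega(k^{1/3})}$. Take a union bound over the $O(\log n)$ rows and the at most $2^s$ sets for each. ∎

Say that a block $B$ is **disturbed** by a set $U$ of blocks if at least $\tau$ tests of $T(B)$ contain an item from a block of $U\setminus\{B\}$. The empty set disturbs nothing.

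**Lemma 4** *(Expansion).* Fix $\delta>0$. W.h.p., every set $U$ with $1\le|U|\le kn^{-\delta}$ disturbs fewer than $|U|/2$ blocks.

*Proof.* Suppose $U$ disturbs $v=\lceil|U|/2\rceil$ blocks. Let $Z$ consist of these blocks together with $U$. Then $z=|Z|$ satisfies $z\le3v$ and $z\le2kn^{-\delta}$.

At least $\tau v$ placements from $Z$ lie in tests receiving two or more placements from $Z$. So when the $zP\Delta$ placements from $Z$ are revealed one at a time, at least $q=\lceil\tau z/6\rceil$ of them hit a test that was already hit.

Whatever the past, each placement does so with probability at most $zP/m\le n^{-\delta+o(1)}$. For fixed $Z$, the probability of at least $q$ repeats is thus at most
$$
\Big(\frac{e\,zP\Delta}{q}\,n^{-\delta+o(1)}\Big)^q\le n^{-(\delta-o(1))\tau z/6}.
$$
There are at most $n^z$ sets of size $z$, and $\tau\to\infty$. The sum over all $Z$ is therefore $o(1)$. ∎

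#### 2.3.2 Analysis of the sweep

We first consider the counts that the decoder would see if its earlier decisions were all correct. Call an item $x$ **atypical** in either of these cases:

- $x\in S$, and $N_j(x,S)<(1-\eta)au_j$ for some $j$.
- $x\notin S$, all of its tests are positive, and $N_j(x,S)\ge(1-3\eta)au_j$ for all $j$.

**Lemma 5** *(Few Atypical Items).* For some constant $\delta>0$, w.h.p. there are at most $kn^{-2\delta}$ atypical items.

*Proof.* For an item $x$ in compartment $i$, we bound the probability that $x$ is atypical and $\mathcal E$ holds. Note that segment $i+j-1$ is fed by at most $s-j$ compartments earlier than $i$, and by at most $j$ others.

*Case 1: $x\in S$.* Condition on the placements from earlier compartments. If these are compatible with $\mathcal E$, then $N_j(x,S)$ is a sum of $a=\Theta(\log n)$ independent indicators, each with mean at least $u_j-o(1)$. The Chernoff bound gives probability $n^{-\Omega(1)}$. There are $k$ such items.

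In the remaining cases $x\notin S$. We condition on the placements of all defective pools, which determine $\mathcal E$ and the outcomes.

*Case 2: the block of $x$ has at least two defectives.* By Lemma 2, there are only $n^{o(1)}k(k/n)$ such items.

*Case 3: the block has exactly one defective.* There are at most $gk$ such items. By Lemma 1 and $d\ge2$, some pool of $x$ is not defective. Its placements all land in positive tests with probability at most $(\frac12+o(1))^{\Delta/d}=n^{-\Omega(1)}$.

*Case 4: the block has no defective.* The $\Delta$ tests of $x$ are still independent and uniform in their rows. Reveal which of them contain no defective from an earlier compartment; this determines every $N_j(x,S)$. Given this information, each such test in segment $i+j-1$ is positive independently with probability at most $p_j+o(1)$, by $\mathcal E$. Hence $x$ is atypical with probability at most
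$$
\prod_{j=1}^s(p_j+o(1))^{(1-3\eta)au_j}=e^{-((1-3\eta)I_s-o(1))\Delta}\le(k/n)^{1+\Omega(1)},
$$
where we used (2) and $\Delta\ge(1+\epsilon)\ln(n/k)$. There are at most $n$ such items.

Each case contributes $kn^{-\Omega(1)}$ in expectation, and Markov's inequality completes the proof. ∎

From now on, Lemma 4 is applied with this $\delta$. Call a block $B$ **wrong** if $\widehat S\cap B\ne S\cap B$.

**Lemma 6** *(Approximate Recovery).* W.h.p., the sweep leaves at most $kn^{-\delta}$ wrong blocks.

*Proof.* Let $U_i$ be the set of wrong blocks in the first $i$ compartments. Suppose that a block $B$ of compartment $i$ is not disturbed by $U_{i-1}$. Then, for all $x\in B$ and all $j$,
$$|N_j(x,\widehat S)-N_j(x,S)|<\tau\le\eta au_j .$$
So $B$ can be wrong only if it contains an atypical item. As long as $|U_{i-1}|\le kn^{-\delta}$, Lemmas 4 and 5 give
$$|U_i|\le\tfrac32|U_{i-1}|+kn^{-2\delta}.$$
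Since $U_0=\emptyset$ and $L$ is constant, induction yields $|U_i|\le2^ikn^{-2\delta}\le kn^{-\delta}$ for all $i\le L$. ∎

#### 2.3.3 Analysis of the clean-up

A block with several defectives has alternative explanations that differ from the truth in few pools. Such blocks are also rare. The next proof shows that the second effect compensates for the first.

**Lemma 7** *(Separation within Every Block).* W.h.p., the following holds for every block $B$. If $A=S\cap B$, and $A'\subseteq B$ satisfies $A'\ne A$ and $|A'|\le|A|$, then
$$
\big|(T(A)\triangle T(A'))\setminus T(S\setminus B)\big|\ge(d+1)\tau. \tag{4}
$$

*Proof.* Fix $B$ and $A'$, and let $r=|A|\in\{1,\dots,d\}$ and $K=(d+1)\tau$. Condition on the placements from all other blocks. Assume that $T(S\setminus B)$ covers at most a $\frac12+o(1)$ fraction of each row, as it does whenever $\mathcal E$ holds.

Consider the placements of the pools in $V(A)\triangle V(A')$. By Lemma 1, their number $Q$ satisfies
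$$(d-r+1)\Delta/d\le Q\le2d\Delta .$$
Call such a placement *visible* if its test lies outside $T(S\setminus B)$ and receives no other pool of $V(A)\cup V(A')$. Visible placements give distinct tests counted in (4).

At most $2d$ pools of $V(A)\cup V(A')$ are placed in any row. Thus any $b$ specified placements in one row are all invisible with probability at most
$$(\tfrac12+o(1))^b+O(1/m)=(\tfrac12+o(1))^b.$$
Different rows are independent. If (4) fails, then some $Q-K$ placements are all invisible. This has probability at most
$$
Q^K(\tfrac12+o(1))^{Q-K}=n^{o(1)}2^{-Q}\le n^{o(1)}\rho^{\,d-r+1},\qquad \rho:=\max\{k/n,\ k^{-(1+\epsilon)/d}\},
$$
since $\Delta\ge(1+\epsilon)\log_2k$.

By Lemma 2, at most $n^{o(1)}k\rho^{r-1}$ blocks have $r$ defectives. Each has at most $(g+1)^d=n^{o(1)}$ choices of $A'$. The total failure probability is therefore at most
$$
\mathbb P[\mathcal E^c]+\sum_{r=1}^dn^{o(1)}k\rho^{r-1}\rho^{d-r+1}=o(1)+n^{o(1)}k\rho^d .
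$$
Finally, $k\rho^d=\max\{k(k/n)^d,k^{-\epsilon}\}=n^{-\Omega(1)}$ by (1). ∎

**Lemma 8** *(One Round of Clean-Up).* Assume the conclusion of Lemma 7, and let $U$ be the set of wrong blocks before a round. Every block not disturbed by $U$ is correct after the round.

*Proof.* Let $B$ be such a block, and let $A=S\cap B$, which is admissible. Let $f$ be the score (3) with $S$ in place of $\widehat S$. Consider any admissible $A'\ne A$. A positive test outside $T(S\setminus B)$ must belong to $T(A)$, so
$$T(A')\setminus T(S\setminus B)\subseteq T(A)\setminus T(S\setminus B).$$
If $|A'|>|A|$, this gives $f(A)-f(A')\ge\tau$. Otherwise, (4) gives $f(A)-f(A')\ge(d+1)\tau-d\tau=\tau$.

Since $B$ is not disturbed, $T(\widehat S\setminus B)$ and $T(S\setminus B)$ disagree on fewer than $\tau$ tests of $T(B)$. Each disagreement changes the difference between the two scores by at most one. Hence $A$ is the unique maximizer of (3). ∎

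#### 2.3.4 Error probability, tests, transfers, and decoding time

We can now prove Theorem 1.

- *Error probability.* By Lemma 6, the clean-up starts with at most $kn^{-\delta}$ wrong blocks. By Lemmas 4 and 8, each round at least halves their number, so none remain at the end.
- *Tests.* There are $(L+s-1)am\le(1+\epsilon+o(1))k\Delta/\ln2=((1+\epsilon)^2+o(1))t^*$ tests.
- *Transfers.* The first layer has $dn$ edges. The second has $(n/g)P\Delta=n\Delta/\lambda=O(n/\log n)$.
- *Decoding time.* Maintain, for each test, the number of members of $\widehat S$ that it contains. Each block then takes polylogarithmic time in the sweep and in each clean-up round. ∎

## 3 A Matching Lower Bound

### 3.1 Statement of Result

**Theorem 2** *(Converse for Arbitrary Circuits).* Let $k\to\infty$ with $k=o(n)$. Suppose that a scheme has vanishing error probability and uses at most $t$ tests and $W$ transfers. Then:

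1. $W\ge2n-t-o(n)$.
2. $W\ge(1-o(1))(D+1)n-Dt$ for any integers $D=D(n)\ge0$ with $k(k/n)^D=\Omega(D+1)$.

In particular, if $t=o(n)$, then
$$
W\ge(1-o(1))\,n\max\Big\{2,\frac{\log k}{\log(n/k)}\Big\}=\Omega\Big(\frac{n\log n}{\log(n/k)}\Big). \tag{5}
$$

**Corollary 1** *(The Full Trade-Off).* Let $k=\lceil n^\theta\rceil$ and $(1+\epsilon)t^*\le t\le n$. The minimum number of transfers for vanishing error with at most $t$ tests is $d_\theta n-(d_\theta-1)t+o(n)$.

### 3.2 Analysis

We use the standard argument of swapping two disguised items, as in [2, 7]. The difference is that a small circuit can put every item in many tests, so the test matrix need not be sparse. The following lemma replaces sparsity.

**Lemma 9** *(Small Circuits Have Covered Items).* Let $X$ be a set of items with $W<(D+1)|X|-Dt$. Then there are $x\in X$ and $M\subseteq X\setminus\{x\}$ with $|M|\le D$ and $T(x)\subseteq T(M)$.

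*Proof.* For $x\in X$, let $R_x$ be the set of vertices that contain $x$ and no other member of $X$. These sets are disjoint, and $R_x$ includes the source $x$. Charge to $x$ the edges whose tails lie in $R_x$.

At most $t$ of the sets $R_x$ include a test, and each corresponding item is charged at least one edge. If all the other items were charged at least $D+1$ edges, we would have $W\ge(D+1)|X|-Dt$. So some $x$ is charged at most $D$ edges, and $R_x$ includes no test.

The head of each edge leaving $R_x$ contains $x$, and therefore also some other member of $X$. Put one such member in $M$ for each of these edges. Every path from $x$ to a test leaves $R_x$, so that test contains a member of $M$. ∎

*Proof of Theorem 2.* By averaging, we may fix the circuit and decoder and take $S$ to be a uniformly random $k$-set. A *twin* of $S$ is a different $k$-set with the same outcomes. The error probability is at least half the probability that $S$ has a twin. In both parts we suppose that the claim fails along a subsequence, with a constant margin $\gamma\in(0,1/2)$.

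*Part 1.* Let $X$ contain one item for each distinct nonempty set $T(x)$. Let $X_1\subseteq X$ consist of the items of out-degree one. At least $2|X|-|X_1|$ edges leave $X$.

The members of $X_1$ point to distinct vertices, since their sets $T(x)$ differ. Each of these vertices is a test or has an outgoing edge. This gives at least $|X_1|-t$ further edges, so $W\ge2|X|-t$.

If $W\le2n-t-\gamma n$, then $|X|\le(1-\gamma/2)n$. There are then at least $(n-|X|-1)/2=\Omega(n)$ disjoint pairs of items with identical tests. W.h.p., these pairs contain $\Omega(k)$ defectives in total. The expected number of pairs lying entirely in $S$ is $O(k^2/n)=o(k)$. So w.h.p. some pair has exactly one defective, and exchanging its members gives a twin.

*Part 2.* The hypothesis implies $D=O(\log k)$. Suppose $W\le(1-\gamma)(D+1)n-Dt$. Start with $X$ equal to the set of all items. While $|X|>(1-\gamma)n$, apply Lemma 9, enlarge $M$ within $X\setminus\{x\}$ to size exactly $D$, and delete $M\cup\{x\}$ from $X$. This produces $J\ge\gamma n/(D+1)$ disjoint sets $M_i\cup\{x_i\}$ with $T(x_i)\subseteq T(M_i)$.

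Let $F$ count the indices with $M_i\cup\{x_i\}\subseteq S$, and let $G$ count those with $M_i\subseteq S$. Then
$$
\mathbb EF=(1-o(1))J(k/n)^{D+1}=\Omega(1),\qquad\mathbb EG=\frac{n-D}{k-D}\,\mathbb EF\ge\frac nk\,\mathbb EF .
$$
The events that disjoint sets lie in a uniform $k$-set are pairwise negatively correlated. Hence both variables have variance at most their mean.

The second moment method gives $\mathbb P[F\ge1]\ge\mathbb EF/(1+\mathbb EF)=\Omega(1)$. Since $n/k\to\infty$, Chebyshev's and Markov's inequalities give $G\ge\frac12\mathbb EG>F$ w.h.p.

Thus, with probability $\Omega(1)$, there are indices $i,j$ with $M_i,M_j\subseteq S$, $x_i\in S$ and $x_j\notin S$. Replacing $x_i$ by $x_j$ gives a twin.

For (5), combine Part 1 with Part 2 for $D=\lfloor(1-\beta)\log k/\log(n/k)\rfloor$, where $\beta>0$ is an arbitrarily small constant. This choice has $k(k/n)^D\ge k^\beta$. ∎

*Proof of Corollary 1.* For the lower bound, use Part 1 when $d_\theta=2$. Otherwise use Part 2 with $D=d_\theta-1$, for which $k(k/n)^D\ge n^{1-d_\theta(1-\theta)}\ge1$.

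For the upper bound, take the circuit of Theorem 1 with $t_0\le(1+\epsilon)t^*=o(n)$ tests. For each of $t-t_0$ items, replace its $d_\theta$ edges by one edge to a new individual test. The decoder learns the status of these items, so it can reconstruct the outcomes of the original circuit. ∎

## 4 Variants

### 4.1 Fast Decoding via Binary Splitting

**Theorem 3** *(Few Transfers with Fast Decoding).* Each of the following is attainable with $O(k\log n)$ tests and $O(k\log n)$ decoding time.

1. For $2\le k\le n/2$ and any constant $c>0$: $O\big(\frac{n\log n}{\log(n/k)}\big)$ transfers and error probability $O(k^{-c})$.
2. For $k=\lceil n^\theta\rceil$: $(d_\theta+o(1))n$ transfers and vanishing error.
3. For $k=n^{1-o(1)}$ with $k=o(n)$, and any $\epsilon>0$: $(1+\epsilon+o(1))\frac{n\log n}{\log(n/k)}$ transfers and vanishing error.

By Theorem 2, the leading constants in Parts 2 and 3 are optimal when $k\log n=o(n)$. We use the following result of Price and Scarlett.

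**Lemma 10** *([3, Lemmas 5 and 7]).* Let $n$ and $k\le n/2$ be powers of two, and let $|S|\le k$. For each $\ell=\log_2k,\dots,\log_2n-1$, create $16k$ tests, and place each of the $2^\ell$ dyadic intervals of length $n/2^\ell$ in one of them, independently and uniformly. With probability $1-e^{-\Omega(k)}$, binary splitting returns a list of $O(k)$ items containing $S$, in time $O(k\log(n/k))$.

*Proof of Theorem 3.* Build the tests of Lemma 10, rounding $n$ and $k$ up to powers of two for this step only. Each interval receives two transfers from its halves and makes one transfer to a test. The total is $O(n)$.

We replace the final level of [3] by $R$ independent rounds. Let
$$h=\lceil\log_2(n/k)\rceil,\qquad N=\lceil8k2^h/h^2\rceil .$$
In each round, pour every item into one of $N$ new pools, chosen uniformly. Then pour each pool into a uniform test in each of $h$ new rows of $2k$ tests. A round uses $2kh$ tests and $n+Nh=n+O(n/h)$ transfers.

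The decoder discards every listed item that lies in a negative test, which takes time $O(khR)$. A non-defective item survives a round only if its pool is defective, or all $h$ placements of its non-defective pool land in positive tests. This has probability at most
$$
k/N+2^{-h}\le(1+h^2/8)\,2^{-h}\le2^{-h/2}. \tag{6}
$$
The rounds are independent of the list.

*Part 1.* Take $R=\lceil2(c+1)(\log_2k)/h\rceil$ and use a union bound over the list. We have $hR=O(\log n)$ and $R=O(\log n/\log(n/k))$.

*Part 3.* Here $h\to\infty$, so the middle expression in (6) is $2^{-(1-o(1))h}$. Hence $R=\lceil(1+\epsilon)(\log_2k)/h\rceil$ gives vanishing error. Since $R\to\infty$, the number of transfers is $(1+o(1))Rn$.

*Part 2.* Build the first layer of Section 2.1, using $d_\theta n$ transfers. It has $O(n/\log^2n)$ pools, of which at most $d_\theta k$ are defective. Apply Part 1 with these pools as the items; its proof needs only an upper bound on the number of defectives. This adds $o(n)$ transfers.

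Sort the recovered pools by block. W.h.p., every block has at most $d_\theta$ defectives, so by Lemma 1 its defective pools determine its defective items. These are found in constant time per nonempty block, using a table of the edge through each pair of vertices. ∎

### 4.2 The For-All Guarantee

A design is *$k$-disjunct* if $T(x)\not\subseteq T(M)$ whenever $|M|\le k$ and $x\notin M$. Such a design recovers every set of at most $k$ defectives. The usual constructions with $O(k^2\log n)$ tests make $\Theta(k\log n)$ transfers per item. Here too the logarithm can be removed.

**Theorem 4** *(Disjunct Designs).* Every $k$-disjunct circuit has $W\ge(k+1)n-kt$. Conversely, for fixed $\epsilon\in(0,1)$ and $k\le\sqrt n/2$, there is one with $O(k^2\log n)$ tests and at most $(1+\epsilon+o(1))(k+1)n$ transfers.

*Proof.* The lower bound is Lemma 9 with $D=k$.

For the upper bound, the first layer is a Kautz–Singleton design [14]. Let $b=\max\{1,\lfloor\epsilon k\rfloor\}$, and let $q\in[\sqrt n,2\sqrt n]$ be prime. Identify the items with distinct affine functions $f$ on $\mathbb F_q$, and pour $f$ into the pools $(i,f(i))$ for $i=1,\dots,k+b$. For each $i$, create $\lceil(k+2)(\log_2n)/b\rceil=O(\log n)$ rows of $2k$ tests. Place each pool $(i,\cdot)$ uniformly in each of these rows.

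Fix $x$ and a $k$-set $M$ not containing it. Two items share at most one pool, so at least $b$ pools of $x$ avoid $M$. Given $T(M)$, each placement of these pools lands in $T(M)$ independently with probability at most $1/2$. Hence $\mathbb P[T(x)\subseteq T(M)]\le n^{-k-2}$, and a union bound gives disjunctness. The number of transfers is $(k+b)(n+O(\sqrt n\log n))$. ∎

## 5 Conclusion

Once pools can be poured into other pools, the number of tests and the number of transfers can be minimized at the same time. The optimal number of transfers per item is $\max\{2,\lfloor1/(1-\theta)\rfloor\}$, and one intermediate layer attains it.

Our blocks have large polylogarithmic size, and we have not addressed the best constructions at laboratory scale. It also remains open whether noisy tests create a trade-off between the two leading constants, since Lemma 7 uses the specific form of the noiseless error exponent.

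## Appendix: Proof of Lemma 1 (Separating Hypergraph)

We use the deletion method to exclude short cycles. The connection between distinct unions and the absence of triangles and grids appears in Füredi and Ruszinkó [15].

A *$j$-cycle* consists of distinct edges $e_1,\dots,e_j$ and distinct vertices $v_i\in e_i\cap e_{i+1}$, with indices modulo $j$. Draw $2g$ edges independently and uniformly. Consecutive vertices of a cycle lie in different classes. So, once the edge indices and the classes are specified, the $j$ required coincidences are independent and each has probability $1/P$. The expected number of cycles of length 2, 3 or 4 is therefore at most
$$\sum_{j=2}^4(2gd/P)^j\le3(2d\lambda)^4=g .$$
Take an outcome with at most $g$ such cycles, delete an edge from each, and keep $g$ of the remaining edges. The absence of 2-cycles gives the first property.

For the second, let $r=|A|$ and choose $x\in A\setminus A'$. The edges of $A'$ cover at most $|A'|$ vertices of $x$.

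- If $|A'|<r$, then at least $d-r+1$ vertices of $x$ lie outside $V(A')$.
- If $|A'|=r<d$, the same reasoning also applies to an edge of $A'\setminus A$. Thus $|V(A)\triangle V(A')|\ge2(d-r)\ge d-r+1$.

It remains to rule out $V(A)=V(A')$ when $|A|=|A'|=d$. In that case, all $d$ edges of $A'$ meet $x$, and they do so at distinct vertices. Since there are no 3-cycles, the edges of $A'$ are pairwise disjoint. By symmetry, so are the edges of $A$.

An edge in $A\cap A'$ would be another edge of $A$ meeting $x$, so $A\cap A'=\emptyset$. The argument for $x$ now applies to every edge of $A$, so each edge of $A$ meets each edge of $A'$. Two edges from each side form a 4-cycle, a contradiction. ∎
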